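# What AGD's Preconditioning Matrix Computes: Sinkhorn Scaling of the Hessian and a Vertex-Cover Rule for the Auto Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGD optimizer builds its preconditioning matrix from differences of successive gradients in order to capture Hessian information. Those differences are generated by the preconditioner itself, so it is unclear what matrix results. We identify it in the limit of small step size and small noise. The preconditioner solves a matrix-scaling equation for the Hessian, and AGD converges, with an explicit rate, to an implicit differential equation for as long as the scaling stays stable. For positive definite Hessians we find the exact stability threshold, and we determine exactly which sign patterns of the gradient guarantee a unique scaling. For those patterns AGD runs a damped Sinkhorn iteration that converges globally. When the switch is inactive, it computes an optimal diagonal upper bound on the Hessian. For non-convex losses with the same sign structure, the auto switch solves a minimum-weight fractional vertex cover problem on the Hessian's sparsity graph, and the cover assigns each parameter one of three speeds.

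## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a training loss, minimized by an iteration

$$w_{t+1}=w_t-\alpha_tB_t^{-1}\hat m_t,\tag{1}$$

where $\hat m_t$ is an average of gradients. Yue et al. [1] tabulate optimizers by the matrix that $B_t$ approximates. They then introduce AGD, whose $B_t$ is a running root mean square of $\hat m_t-\hat m_{t-1}$, floored at a threshold $\delta$.

Their table has no row for AGD. They motivate the method by noting that a gradient difference is close to $H\Delta w$, where $H$ is the Hessian. But $\Delta w$ depends on $B_t$, so this does not yet describe $B_t$. We ask: **which matrix does this feedback loop compute, and which parameters does it switch to SGD?**

There is a natural guess. Suppose that the step size is $\alpha$, the gradient is $g$, and $B_t$ has settled at $\sqrt\alpha\,\mathrm{diag}(p)$. With $\delta=d\sqrt\alpha$, self-consistency requires

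$$p=\max\big(|H(g/p)|,\ d\big).\tag{2}$$

When $d=0$ and $H,g$ have positive entries, (2) says that $x=g/p$ scales $H$ to a matrix $(x_iH_{ij}x_j)$ with row sums $g_i$. This is Sinkhorn's problem. In general (2) can have several solutions, and they can be unstable. We prove conditions under which the guess is right, which gives the last row of Table 1.

**Table 1.** Preconditioning matrices. The first three rows follow [1]. The last holds in the setting of Corollary 1.

| $B_t$ | Optimizer |
|---|---|
| $B_t\approx\mathrm{diag}(H)$ | AdaHessian |
| $B_t^2\approx\mathrm{diag}(\text{empirical Fisher})$ | Adam |
| $B_t=I$ | SGD |
| $B_t^2\approx\alpha_t\,\mathrm{diag}(\lvert g\rvert)\,D$, where $D$ minimizes $\sum_i\lvert g_i\rvert\log D_{ii}$ over diagonal $D\succeq H$ | AGD |

We prove four results.

- **The limit.** From its standard initialization, AGD follows the flow determined by (2) until the scaling loses stability. With warm-up, this holds for every $C^3$ loss and every starting point (Theorem 1).
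- **Stability.** For $H\succ0$, away from switching points, a scaling is stable exactly when a normalized Hessian has its spectrum in $\big(-1,\frac{(1+\beta_1)(1+\beta_2)}{(1-\beta_1)(1-\beta_2)}\big)$ (Theorem 2).
- **Uniqueness.** For $H\succ0$, the scaling is unique throughout an orthant of gradients if and only if $g_iH_{ij}g_j\ge0$ there for all $i,j$. It is then globally attracting (Theorem 3).
- **The switch.** When the sums in $Hg$ have no cancellation and $d$ is small, the $i$-th entry of the limiting preconditioner has order $\delta^{1-2c_i}\alpha^{c_i}$. Here $c$ is the minimum-weight fractional vertex cover, assumed unique (Theorem 4).

### Notation

Products, quotients, maxima, absolute values and inequalities of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\succeq$ for the semidefinite order. The *graph* of a symmetric matrix $H$ has an edge $ij$ whenever $H_{ij}\ne0$, loops included. The parameters $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ are fixed, and

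$$\beta=\beta_1\beta_2,\qquad \kappa=(1-\beta_1)(1-\beta_2).$$

## 2 Related work

The convergence proofs in [1] assume that the second-moment sequence is non-decreasing, and otherwise use only bounds on its size. Ibragimov and Jentzen [3] prove convergence of bounded trajectories for a family of methods that includes the related optimizer AdaBelief [2]. Bojović, Salzo and Pontil [4] analyze cumulative sums of squared gradient differences. These works do not identify the preconditioner in terms of the Hessian, and we know of no such result for AGD or AdaBelief.

The closest limit theorem is due to Ma, Wu and E [5]. They show that Adam with fixed momentum parameters converges to $\dot w=-\nabla f/(|\nabla f|+\epsilon)$. The closest description of a learned preconditioner is due to Cohen et al. [6]. They argue, through an informal time average, that oscillations at the edge of stability drive RMSProp toward the solution of a semidefinite program. Dauphin et al. [8] scale the Hessian deliberately, using random Hessian–vector products.

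Matrix scaling is classical [9]. The variational existence argument that we use is due to Marshall and Olkin [10], and a symmetric iteration is studied in [11]. Franks, Soma and Goemans [12] read a fractional cover from the logarithms of scaling factors; see also [13]. Our proof of Theorem 4 adapts that idea to the cap imposed by $\delta$. The inequality behind Corollary 1 is a symmetric form of one due to Friedland and Karlin [14]. We also use Thompson's metric [15], a tracking argument in the style of Tikhonov [16], and the Rota–Strang norm [17].

## 3 Algorithm

### 3.1 Details of AGD and its frozen map

Given gradients $g_t$, a threshold $\delta>0$ and $m_0=\hat m_0=b_0=0$, AGD performs (1) with

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \hat m_t=\frac{m_t}{1-\beta_1^t},\qquad s_t=\hat m_t-\hat m_{t-1},$$

$$b_t=\beta_2b_{t-1}+(1-\beta_2)s_t^2,\qquad B_t=\mathrm{diag}\,\max\Big(\sqrt{b_t/(1-\beta_2^t)},\ \delta\Big).$$

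This is Algorithm 1 of [1], unchanged.

**Gradient difference.** Fix $d\ge0$ and a pair $\omega=(H,g)$ with $H$ symmetric. Let $p(v)=\sqrt{\max(v,d^2)}$. The *frozen map* $F_\omega$ sends $z=(y,v)$ to

$$y^+=\beta_1y+(1-\beta_1)H\frac{g}{p(v)},\qquad v^+=\beta_2v+(1-\beta_2)(y^+)^2.\tag{3}$$

Here $y$ and $v$ stand for $-s_t/\sqrt\alpha$ and $b_t/\alpha$. The map is defined wherever $p(v)>0$, and it preserves the state space $\mathcal Z=\{(y,v):v\ge0,\ p(v)>0\}$.

A *scaling* of $(H,g)$ is a positive solution $p$ of (2). For a scaling we always write

$$x=g/p,\qquad y=Hx.$$

The fixed points of (3) are exactly the corresponding states $(y,y^2)$.

**Auto switch.** At a scaling, coordinate $i$ is *adaptive* if $|y_i|>d$, *SGD* if $|y_i|<d$, and *tied* otherwise. Let $\mathcal K$ be the set of diagonal matrices with $K_{ii}=\theta_ix_i/y_i$, where $\theta_i=1$ on adaptive coordinates and $\theta_i\in[0,1]$ on tied ones. On SGD coordinates we set $\theta_i=K_{ii}=0$. Linearizing (3) gives

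$$\eta_{t+1}=\beta_1\eta_t-(1-\beta_1)HK_tq_t,\qquad q_{t+1}=\beta_2q_t+(1-\beta_2)\eta_{t+1}.\tag{4}$$

The scaling is *stable* if there are $C$ and $\rho\in(0,1)$ with $\|(\eta_t,q_t)\|\le C\rho^t\|(\eta_0,q_0)\|$ for every sequence $K_t\in\mathcal K$. Without ties this is ordinary linear stability.

**Alignment.** We call $(H,g)$ *aligned* if $g$ has no zero entry, $H$ has no zero row, and for each $i$ the nonzero numbers $H_{ij}g_j$ share a sign. Thus the inner product of a Hessian row with the step has no cancellation. If $H\succeq0$, the sign condition reads $g_iH_{ij}g_j\ge0$.

Apart from the nonvanishing requirements, every diagonal Hessian is aligned with every gradient. Another example is logistic regression on one-hot features at $w=0$, when every feature has click rate below $1/2$.

Consider the fractional vertex cover problem

$$\min\sum_i|g_i|c_i\quad\text{subject to}\quad c\ge0,\qquad c_i+c_j\ge1\ \text{ whenever }H_{ij}\neq0.\tag{5}$$

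For a fixed graph, its solution is unique for all positive weights outside finitely many hyperplanes.

> **Condition A.** The pair $(H,g)$ is aligned. In addition, either $H$ has no zero diagonal entry, or $d>0$ and (5) has a unique solution.

### 3.2 Comparison with other optimizers

**Comparison with Sinkhorn's algorithm.** For an aligned pair, formally setting $\beta_1=\beta_2=d=0$ turns (3) into $p\leftarrow|H|(|g|/p)$, with $|H|$ taken entrywise. This is Sinkhorn's iteration. AGD adds two layers of averaging and a floor, and it obtains each matrix–vector product from its own movement.

**Comparison with Adam and RMSProp.** The limit of Adam in [5] contains no second derivative, whereas the limit of AGD contains the full Hessian. In [6], curvature enters through oscillation, and at large step sizes the predicted preconditioner is proportional to a minimum-trace diagonal upper bound on $H$. AGD needs no oscillation, and it minimizes a weighted log-determinant.

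The stability thresholds also differ. Adam's threshold on preconditioned sharpness is proportional to $1/\alpha$ [7]. For AGD with $d=0$, multiplying $g$ by a positive constant leaves $HK$ unchanged. Lowering the learning rate therefore cannot stabilize a scaling until the switch becomes active.

## 4 Examples

The following are exact calculations based on the theorems of Section 5.

### 4.1 A quadratic with two stable preconditioners

The quadratic test function in Figure 3(a) of [1] has Hessian

$$H=\frac15\begin{pmatrix}11&9\\9&11\end{pmatrix}.$$

Take $g=(2,-9)$ and $d=0$, and write $x\propto(r,-1)$ with $r>0$. Equation (2) reduces to $9r|11r-9|=2|11-9r|$. Since $HKy=y$, one eigenvalue of $HK$ is $1$. The other is $\det(HK)=40r/((11r-9)(11-9r))$. There are exactly three scalings.

| $r$ | Second eigenvalue | Stable at $(\beta_1,\beta_2)=(0.9,0.999)$? |
|---|---|---|
| $1/3$ | $-5/16$ | yes |
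| $2/3$ | $-16/5$ | no |
| $(63+\sqrt{12681})/198$ | $\approx15.5$ | yes |

Even on this function, the gradient and Hessian do not determine the preconditioner.

### 4.2 A valley

Let $H$ have eigenvalue $\mu>0$ on $(1,1)$ and $L\ge\mu$ on $(1,-1)$, and let $g\propto(1,1)$. When the symmetric scaling is adaptive, it has $K=I/\mu$. It is then stable exactly when

$$L/\mu<(1+\beta_1)(1+\beta_2)/\kappa.$$

If this fails, a warm-up along the valley floor loses stability when it reaches the switch. So the horizon $T^*$ in Theorem 1 can be finite.

### 4.3 A two-layer network

Consider a two-layer ReLU network with hinge loss, in a region where the activation patterns and the set of margin violations are constant. Up to an additive constant, the loss there is

$$f(u,W)=-\sum_ju_j\langle W_j,\mu_j\rangle,$$

where the vectors $\mu_j$ depend on the data. Assume that no gradient entry vanishes.

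The Hessian's graph has one star per neuron. In the row of $u_j$, the products defining alignment equal $u_j\mu_{jl}^2$. Every other row has one nonzero entry. Hence the pair is aligned, whatever the data.

The optimal cover of a star is its lighter side. Barring equality, each neuron therefore compares $|\partial f/\partial u_j|$ with $\|\nabla_{W_j}f\|_1$. In the regime of Theorem 4, the layer with the larger value moves by $\Theta(\alpha/\delta)$ per step, and the other moves by only $\Theta(\delta)$. AGD nearly freezes one layer of every neuron.

## 5 Theoretical analysis

Let $a\ge0$ be a fixed Lipschitz learning-rate schedule on $[0,\infty)$. The limiting equation is

$$\dot w=-a(\tau)\frac{\nabla f(w)}{p},\qquad p=\max\big(|\nabla^2f(w)\,\dot w|,\ d\big).\tag{6}$$

A *stable solution* has $w\in C^1$ and $p$ continuous, with $p(\tau)$ a stable scaling of $\omega(\tau,w(\tau))$, where

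$$\omega(\tau,w)=\big(\nabla^2f(w),\ a(\tau)\nabla f(w)\big).$$

**Theorem 1** (Limit of AGD). *Fix $d\ge0$ and $w_1$, and assume the following.*

1. *$f\in C^3$, and $\|g_t-\nabla f(w_t)\|\le\sigma$ for all $t$.*
2. *$\alpha_t=\alpha\,a(t\sqrt\alpha)$ with $0<\alpha\le1/3$.*
3. *Either $a(0)=0$ and $d>0$ (warm-up), or $\omega(0,w_1)$ satisfies Condition A.*

*Then (6) has a unique maximal stable solution with $w(0)=w_1$, defined on $[0,T^*)$ for some $T^*\in(0,\infty]$. Put*

$$\varepsilon=\sqrt\alpha\log\frac1\alpha+\frac\sigma{\sqrt\alpha}+\Big|\frac\delta{\sqrt\alpha}-d\Big|.$$

*For each $T<T^*$ there are $C,\varepsilon_0>0$, independent of $\alpha,\delta,\sigma$ and the gradient errors, such that $\varepsilon\le\varepsilon_0$ implies*

$$\|w_t-w(t\sqrt\alpha)\|\le C\varepsilon\qquad\text{for }t\le T/\sqrt\alpha,$$

$$\Big\|\frac{B_t}{\sqrt\alpha}-\mathrm{diag}\,p(t\sqrt\alpha)\Big\|\le C\varepsilon\qquad\text{for }C\log\frac1\alpha\le t\le T/\sqrt\alpha.$$

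Appendix A contains the proof. Neither convexity nor monotonicity of $b_t$ is assumed.

With warm-up, every coordinate starts in SGD mode. By (2), this lasts until $a\|\nabla^2f\,\nabla f\|_\infty$ reaches $d^2$. In the original units, the switch is reached when

$$\alpha_t\|\nabla^2f\,\nabla f\|_\infty=\delta^2.$$

**Theorem 2** (Stability in convex settings). *Let $H\succ0$, let $p$ be a scaling of $(H,g)$, and set*

$$\Lambda=\frac{(1+\beta_1)(1+\beta_2)}{\kappa},\qquad \Lambda'=\frac{2(1-\beta)^2}{\kappa(1+\beta)}-1.$$

1. *Without ties, $p$ is stable if and only if all eigenvalues of $HK$ lie in $(-1,\Lambda)$.*
2. *In general, $p$ is stable if the eigenvalues of $HK$ lie in $(-1,\Lambda')$ for every $K\in\mathcal K$.*

See Appendix B. At $(\beta_1,\beta_2)=(0.9,0.999)$ we have $\Lambda=37981$ and $\Lambda'\approx106$.

**Theorem 3** (Uniqueness and global convergence). *Under Condition A, there is exactly one scaling. It is stable, and every orbit of (3) in $\mathcal Z$ converges to its fixed point.*

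*Conversely, let $H\succ0$ and $d\ge0$. Every open orthant of gradients that is not aligned with $H$ contains a gradient with at least two scalings.*

The proof is in Appendix C. The first part needs no relation between $\beta_1$, $\beta_2$ and the conditioning of $H$.

**Corollary 1** (The missing row). *Let $H\succeq0$ be aligned with $g$, and let $p$ be the scaling for $d=0$. Then $D=\mathrm{diag}(p^2/|g|)$ is the unique solution of*

$$\min\Big\{\sum_i|g_i|\log D_{ii}\ :\ D\text{ diagonal},\ D\succeq H\Big\}.$$

This is proved in Appendix D. Together with Theorem 1, it gives the last row of Table 1. If $H$ is diagonal, then $D=H$. If $H=uu^T$ and $g\propto u$, then $D_{ii}=|u_i|\|u\|_1$, which can be $n$ times $H_{ii}$.

**Theorem 4** (The auto switch). *Let $(H,g)$ be aligned, and let (5) have a unique solution $c$. Then $c\in\{0,\frac12,1\}^n$, and there is $C=C(H,g)$ such that, for all $d\in(0,1)$, the scaling satisfies*

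$$C^{-1}d^{\,1-2c_i}\le p_i\le Cd^{\,1-2c_i}.$$

*For all sufficiently small $d$, an SGD coordinate exists if and only if $c\not\equiv\frac12$, and every SGD coordinate has $c_i=0$.*

Appendix E gives the proof. Start AGD at such a point with exact gradients, $a\equiv1$ and $\delta=d\sqrt\alpha$. Theorem 1 gives $B_t/\sqrt\alpha\to\mathrm{diag}(p)$ for $\log(1/\alpha)\ll t\ll\alpha^{-1/2}$. Letting $d\to0$ after this limit yields three speeds.

| $c_i$ | Order of $(B_t)_{ii}$ | Order of the step in coordinate $i$ |
|---|---|---|
| $0$ | $\delta$ | $\alpha/\delta$ |
| $1/2$ | $\sqrt\alpha$ | $\sqrt\alpha$ |
| $1$ | $\alpha/\delta$ | $\delta$ |

The last two results concern the horizon $T^*$. Both are proved in Appendix F.

**Corollary 2** (How stability can end). *In Theorem 1, suppose that $d>0$, $f$ is bounded below, and $T^*<\infty$. Then $\omega(\tau,w(\tau))$ has a limit $(H,g)$ as $\tau\uparrow T^*$, and this limit violates Condition A. If also $H\succ0$ and $\|H\|\|g\|_\infty<\Lambda'd^2$, then for some $i$,*

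$$\limsup_{\tau\uparrow T^*}\frac{\mathrm d}{\mathrm d\tau}|\nabla_if(w(\tau))|\ge d.$$

So the limit persists at least as long as Condition A does. It can also persist forever without alignment.

**Corollary 3** (Complete runs). *Let $f$ be quadratic, with Hessian $H\succ0$ and $H_{ij}\le0$ for $i\ne j$. Suppose that $\nabla f(w_1)>0$ and $H\nabla f(w_1)>0$. Let $a$ be non-decreasing, with $a(0)=0$ and $0<a(\tau)\le1$ for $\tau>0$. If $\|H\|\|\nabla f(w_1)\|_\infty<\Lambda'd^2$, then $T^*=\infty$.*

## 6 Conclusion

The Hessian information in AGD's preconditioner takes the form of a matrix scaling whose marginals are the gradient magnitudes. For aligned convex problems with the switch inactive, it is an optimal diagonal upper bound on the Hessian. For aligned problems with zeros on the diagonal, the auto switch selects a fractional vertex cover. Without alignment, several preconditioners can be stable at the same point.

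These results require noise below $\sqrt\alpha$ and a step size that is small for the given $\beta_1,\beta_2$. We do not claim that they describe the mini-batch experiments of [1]. The behavior of AGD after a finite $T^*$ remains open.

## Appendix

### A Proof of Theorem 1

This proof uses Theorem 3. The proof of Theorem 3 uses only Lemma 1 from this appendix.

**Lemma 1.** *Let $z^*$ be the fixed point of a stable scaling of $\omega^*$. There are a norm $\|\cdot\|_*$, a closed ball $U$ about $z^*$, a neighborhood $\Omega$ of $\omega^*$, and $\rho<1$ such that every $F_\omega$ with $\omega\in\Omega$ is a $\rho$-contraction of $U$ into itself. Its fixed point $Z(\omega)$ is Lipschitz in $\omega$ and gives a stable scaling.*

*Proof.* The function $v_i\mapsto g_i/p(v)_i$ is continuous and piecewise $C^1$, with derivative $0$ or $-g_i/(2v_i^{3/2})$. Hence, as $z,z'\to z^*$ and $\omega\to\omega^*$,

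$$F_\omega(z)-F_\omega(z')=(M_K+o(1))(z-z')$$

for some $K\in\mathcal K$ depending on $z,z',\omega$. Here $M_K$ is the linear map

$$\eta^+=\beta_1\eta-(1-\beta_1)HK\frac{\nu}{2y},\qquad \nu^+=\beta_2\nu+2(1-\beta_2)y\eta^+,$$

with the terms having $K_{ii}=0$ omitted.

Where $y_i\neq0$, the substitution $q_i=\nu_i/(2y_i)$ gives (4). Where $y_i=0$, the coordinate is SGD, and $\nu_i$ decouples and decays like $\beta_2^t$. So products of $k$ matrices $M_K$ have norm at most $C\rho_0^k$ for some $\rho_0\in(0,1)$. In the norm

$$\|z\|_*=\sup_{k\ge0}\ \sup_{K_1,\dots,K_k}\rho_0^{-k}\|M_{K_k}\cdots M_{K_1}z\|,$$

each $M_K$ has norm at most $\rho_0$.

This gives the contraction on a small ball. Shrinking $\Omega$ makes the ball invariant. Since $F$ is locally Lipschitz in $\omega$, so is $Z$.

Finally, each matrix of the system (4) at $Z(\omega)$ is within $o(1)$ of one at $z^*$. The same norm construction, applied to (4), shows that stability persists. ∎

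**The limiting solution.** The pair $\omega_0=\omega(0,w_1)$ has a unique scaling, which is stable, and its fixed point $z^0$ attracts all of $\mathcal Z$. Under Condition A this is Theorem 3. With warm-up we have $g=0$, so $\mathcal K=\{0\}$ and every orbit of (3) tends to $0$. By continuity and Lemma 1, the attraction is uniform on compact subsets of $\mathcal Z$.

Near a stable scaling, Lemma 1 turns (6) into an explicit differential equation with a Lipschitz right-hand side. This gives local existence and uniqueness, and hence a unique maximal stable solution. Its fixed point $z(\tau)$ and its velocity $\dot w$ are locally Lipschitz. It also has the following property.

> **(E)** If $T^*<\infty$, no limit point of $(w(\tau),p(\tau))$ as $\tau\uparrow T^*$ gives a stable scaling.

Indeed, near such a point the explicit equation has a uniform existence time, and it would extend the solution past $T^*$.

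**Rescaling AGD.** Put $h=\sqrt\alpha$ and $\bar\beta=\max(\beta_1,\beta_2)$. Define $y_1=0$, $y_t=-s_t/h$ for $t\ge2$, and

$$v_t=\frac{b_t}{h^2(1-\beta_2^t)},\qquad p_t=\max(\sqrt{v_t},\delta/h),\qquad x_t=\frac{a(th)\hat m_t}{p_t},\qquad z_t=(y_t,v_t).$$

Then $w_{t+1}=w_t-hx_t$ and $B_t=h\,\mathrm{diag}(p_t)$.

The definition of $\hat m_t$ gives $s_t=\frac{1-\beta_1}{1-\beta_1^t}(g_t-\hat m_{t-1})$. It follows that, for $t\ge1$,

$$\hat m_t=g_t+\frac{\beta_1-\beta_1^t}{1-\beta_1}hy_t,\qquad y_{t+1}=\frac{\beta_1-\beta_1^t}{1-\beta_1^{t+1}}y_t+\frac{1-\beta_1}{1-\beta_1^{t+1}}\cdot\frac{g_t-g_{t+1}}h.\tag{7}$$

The coefficient of $y_1$ vanishes in both identities, so our convention for $y_1$ is harmless. Also $v_1=g_1^2/h^2$ and

$$v_{t+1}=\frac{\beta_2-\beta_2^{t+1}}{1-\beta_2^{t+1}}v_t+\frac{1-\beta_2}{1-\beta_2^{t+1}}y_{t+1}^2.\tag{8}$$

Suppose that $(th,w_t,z_t)$ lies in a fixed compact set on which $p(v)>0$. Taylor's formula gives $(g_t-g_{t+1})/h=\nabla^2f(w_t)x_t+O(h+\sigma/h)$. Therefore

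$$x_t=\frac{a(th)\nabla f(w_t)}{p(v_t)}+O(\varepsilon),\qquad z_{t+1}=F_{\omega(th,w_t)}(z_t)+O(\varepsilon+\bar\beta^t).\tag{9}$$

**Step 1: entering a compact set.** By (8),

$$\mu_tg_1^2\le v_t\le\mu_tg_1^2+\max_{k\le t}y_k^2,\qquad \mu_t=\frac{(1-\beta_2)\beta_2^{t-1}}{h^2(1-\beta_2^t)}.$$

Let $t_0$ be the first time with $\mu_t\le1$. Then $t_0=\Theta(\log(1/h))$. Since $\mu_{t+1}/\mu_t\ge\beta_2/2$, we have $\mu_t\ge\beta_2/2$ for $t\le t_0$.

On this range $p_t$ is bounded below by a positive constant. If $d>0$, this follows from $\delta/h\ge d/2$. If $d=0$, it follows from the lower bound on $v_t$, because $\nabla f(w_1)$ has no zero entry.

While the iterates stay within distance $1$ of $w_1$, the average $\hat m_t$ is bounded. Hence $x_t=O(1)$ and $w_t=w_1+O(ht)$. Since $ht_0\to0$, these bounds hold up to time $t_0$.

The two coefficients in the recursion for $y_t$ are nonnegative and have sum at most $1$, so $y_t=O(1)$. Thus $z_{t_0}$ lies in a compact set $Q\subset\mathcal Z$ that does not depend on $\alpha,\delta,\sigma$.

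**Step 2: reaching the scaling.** Given $r>0$, choose $k$ such that $F_{\omega_0}^k(Q)$ lies within $r/2$ of $z^0$. The sets $F_{\omega_0}^j(Q)$, $j\le k$, are compact subsets of $\mathcal Z$.

As $\varepsilon\to0$, we have $t_0\to\infty$ and $ht_0\to0$. Applying (9) $k$ times gives, for $t_1=t_0+k$ and small $\varepsilon$,

$$\|z_{t_1}-z^0\|<r,\qquad \max_{t\le t_1}\|w_t-w(th)\|=O(\varepsilon).$$

**Step 3: tracking.** Split $[0,T]$ into finitely many closed intervals. Choose them so that, on each, $z(\tau)$ and $\omega(\tau,w(\tau))$ stay in the interiors of a single pair $U,\Omega$ from Lemma 1. We may take $\rho>\bar\beta$.

On the first interval, put $e_t=\|z_t-z(th)\|_*$ and $u_t=\|w_t-w(th)\|$. By (9) and Lemma 1, there is $r_0>0$ such that $e_t,u_t\le r_0$ implies

$$e_{t+1}\le\rho e_t+C(u_t+\varepsilon+\bar\beta^t),\qquad u_{t+1}\le u_t+Ch(e_t+u_t+\varepsilon).$$

Choose $r$ in Step 2 so that $e_{t_1}\le r_0/2$ for small $\varepsilon$. The quantity $W_t=u_t+Che_t/(1-\rho)$ satisfies

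$$W_{t+1}\le(1+C'h)W_t+C'h(\varepsilon+\bar\beta^t),\qquad W_{t_1}=O(\varepsilon).$$

Gronwall's inequality gives $u_t=O(\varepsilon)$. The recursion for $e_t$ then gives

$$e_t\le\rho^{t-t_1}\big(e_{t_1}+C''\bar\beta^{t_1}\big)+O(\varepsilon).$$

For small $\varepsilon$ both bounds stay below $r_0$, so by induction they hold throughout the interval. Moreover, $e_t=O(\varepsilon)$ once $t$ exceeds a suitable multiple of $\log(1/\alpha)$.

Each later interval begins with $e_t,u_t=O(\varepsilon)$, by equivalence of norms, and the same argument applies. Finally, $p(v)$ is Lipschitz near the solution, which gives the bound on $B_t$. ∎

### B Proof of Theorem 2

**Part 1.** The matrix $HK$ is similar to the symmetric matrix $H^{1/2}KH^{1/2}$. So (4) splits into $2\times2$ systems, one for each real eigenvalue $\lambda$. Their characteristic polynomials are

$$\chi(\zeta)=\zeta^2-(\beta_1+\beta_2-\kappa\lambda)\zeta+\beta.$$

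Since $0\le\beta<1$, both roots lie in the open unit disc if and only if $\chi(1)>0$ and $\chi(-1)>0$. These values are $\kappa(1+\lambda)$ and $\kappa(\Lambda-\lambda)$.

**Part 2.** Put

$$u_t=H^{-1/2}q_t,\qquad e_t=u_t-u_{t-1},\qquad r_t=\kappa(I+H^{1/2}K_tH^{1/2})u_t.$$

Eliminating $\eta$ from (4) gives the heavy-ball recursion $e_{t+1}=\beta e_t-r_t$ for $t\ge1$. Using the usual auxiliary sequence for momentum methods, as in [1], define

$$V_t=\|u_t-\beta u_{t-1}\|^2+\beta\|e_t\|^2.$$

Expanding the squares gives

$$V_{t+1}-V_t=-2(1-\beta)\langle u_t,r_t\rangle+\frac{1+\beta}{1-\beta}\|r_t\|^2-\beta(1-\beta^2)\Big\|e_t+\frac{r_t}{1-\beta}\Big\|^2.$$

Since $\mathcal K$ is compact, the eigenvalues of $I+H^{1/2}K_tH^{1/2}$ lie in a fixed compact subinterval of $(0,1+\Lambda')$. By the definition of $\Lambda'$, the first two terms sum to at most $-c\|u_t\|^2$ for some $c>0$.

We also have $V_t\le C(\|u_t\|^2+\beta\|e_t+r_t/(1-\beta)\|^2)$. Hence $V_t$ decays geometrically, uniformly in the sequence $K_t$. The claim follows from $\|u_t\|^2\le CV_t$ and $(1-\beta_2)\eta_t=q_t-\beta_2q_{t-1}$. ∎

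### C Proof of Theorem 3

Write $A=|H|$ and $\gamma=|g|$. Alignment gives signs $\epsilon_i\in\{\pm1\}$ such that

$$\epsilon_i\big(H(g/p)\big)_i=\big(A(\gamma/p)\big)_i\qquad\text{for all }p>0.\tag{10}$$

**Existence.** Minimize

$$\Phi(\xi)=\tfrac12\xi^TA\xi-\sum_i\gamma_i\log\xi_i\qquad\text{over }\xi>0,\ d\xi\le\gamma.\tag{11}$$

The minimum is attained. If $d>0$, the domain is bounded and $\Phi\to\infty$ as any coordinate tends to zero. If $d=0$, the diagonal of $A$ is positive, so also $\Phi\to\infty$ at infinity.

At a minimizer, put $p=\gamma/\xi$. The first-order conditions say that $p_i\ge(A\xi)_i$ and $p_i\ge d$, with equality in at least one. By (10), $p$ is a scaling.

**Lemma 2.** *At this scaling, every bipartite component of the graph contains an SGD coordinate.*

*Proof.* A bipartite component has no loop, so Condition A requires (5) to have a unique solution. Suppose that a component with sides $S,S'$ has no SGD coordinate. Then $\pi_{ij}=A_{ij}\xi_i\xi_j$ has row sums $\gamma_i$ on that component. Every feasible $c$ satisfies

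$$\sum_{i\in S\cup S'}\gamma_ic_i=\sum_{i\in S,\,j\in S'}\pi_{ij}(c_i+c_j)\ge\sum_{i\in S,\,j\in S'}\pi_{ij}.$$

The indicators of $S$ and of $S'$ both attain equality. Since (5) splits over components, its solution is not unique, a contradiction. ∎

**Stability.** By alignment, $y_i\ne0$ and $P_{ij}=H_{ij}x_j/y_i$ is a stochastic matrix with the same graph as $H$. Divide $\eta$ and $q$ entrywise by $y$, keeping their names. With $\Theta_t=\mathrm{diag}(\theta_t)$, system (4) becomes

$$\eta_{t+1}=\beta_1\eta_t-(1-\beta_1)P\Theta_tq_t,\qquad q_{t+1}=\beta_2q_t+(1-\beta_2)\eta_{t+1}.$$

The sup norm of $(\eta_t,q_t)$ cannot increase. Suppose that it equals $1$ at times $0$ and $2n+1$. For $s=\pm1$, equality in these averages has two consequences.

- If $\eta_{t+1,i}=s$, then $\theta_{t,j}=1$ and $q_{t,j}=-s$ for every neighbor $j$ of $i$.
- If $q_{t+1,i}=s$, then $q_{t,i}=s$ and $\eta_{t+1,i}=s$.

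Hence $q_{2n,i}=s$ for some $i$ and some $s=\pm1$. Tracing backward, the endpoint $j$ of any walk from $i$ of length $k\in[1,2n]$ satisfies $q_{0,j}=(-1)^ks$ and is not an SGD coordinate.

So $q_0$ properly two-colors the component of $i$, and that component has no SGD coordinate. This contradicts Lemma 2. By compactness, all products of $2n+1$ steps have norm at most some constant less than $1$. The scaling is stable.

**Global convergence.** By (10), after changing the signs of the state $y$ we may take $(H,g)=(A,\gamma)$ in (3). Once a coordinate $y_i$ is positive, it stays positive. We show that it eventually becomes so.

If $d>0$, then $\gamma/p(v)$ is bounded, so $y$ and $v$ are bounded. Hence the input $A(\gamma/p(v))$ is bounded below by a positive vector, and eventually $y>0$.

If $d=0$, suppose that $y_i\le0$ forever. Since $y_i^+\ge\beta_1y_i$, both $y_i$ and $v_i$ are bounded. The input $A_{ii}\gamma_i/\sqrt{v_i}$ is then bounded below by a positive number. This forces $y_i>0$ eventually, a contradiction.

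We may therefore assume $y,v>0$ and use the coordinates $(\log y,\log\sqrt v)\in\mathbb R^{2n}$. In these coordinates $F$ is nonexpansive for the sup norm. Indeed, if two states have $y$ and $\sqrt v$ within a factor $e^R$ of each other, then so do $p(v)$, $\gamma/p(v)$, $y^+$ and $\sqrt{v^+}$.

By Lemma 1, there are $r>0$ and $k$ such that the closed $r$-ball about the fixed point is attracted to it and is mapped by $F^k$ into the $r/2$-ball.

Take a state at distance $R>r$ from the fixed point. Compare it with the point at distance $r$ on the segment joining the two. After $k$ steps, its distance from the fixed point is at most $(R-r)+r/2$. So every orbit enters the $r$-ball and converges.

In particular, the scaling is unique, and $|x|$ is the minimizer of (11).

**The converse.** Let $S$ be the diagonal sign matrix of the orthant, and put $G=SHS\succ0$. Since the orthant is not aligned, $G_{ij}<0$ for some $i,j$.

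Choose $\xi>0$ close to the $j$-th basis vector, such that $(G\xi)_i<0$ and no entry of $G\xi$ vanishes. Put $\gamma=\xi|G\xi|$ and $g=S\gamma$. Then $p=\gamma/\xi$ is a scaling for $d=0$.

The function $\frac12u^TGu-\sum_k\gamma_k\log u_k$ has a minimizer $\xi'>0$, which satisfies $\xi'(G\xi')=\gamma$. So $p'=\gamma/\xi'$ is also a scaling. It differs from $p$ because $(G\xi')_i>0$.

For $d>0$, take $M$ so large that $Mp,Mp'>d$. These are two scalings of $(H,M^2g)$. ∎

### D Proof of Corollary 1

Since $H\succeq0$ has no zero row, its diagonal is positive and Condition A holds. Conjugating by the signs of $g$ turns $H$ into $A$ and fixes all diagonal matrices.

Let $\xi=|x|$ and $\pi_{ij}=A_{ij}\xi_i\xi_j$. The row sums of $\pi$ are $\gamma_i=D_{ii}\xi_i^2$. For every $u\in\mathbb R^n$,

$$(\xi u)^T(D-A)(\xi u)=\tfrac12\sum_{i,j}\pi_{ij}(u_i-u_j)^2\ge0.$$

So $D$ is feasible.

Write any feasible matrix as $D'=D\,\mathrm{diag}(e^{2u})$. Testing $D'\succeq A$ on the vector $\xi e^{-u}$ gives

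$$\|\gamma\|_1\ge\sum_{i,j}\pi_{ij}e^{-u_i-u_j}\ge\|\gamma\|_1-2\langle\gamma,u\rangle.$$

Thus $\langle\gamma,u\rangle\ge0$, which is optimality. If $\langle\gamma,u\rangle=0$, the second inequality is an equality. Since every $\pi_{ii}>0$, this forces $u=0$. ∎

### E Proof of Theorem 4

**Half-integrality.** We recall the standard argument [18]. Optimality gives $c\le1$. Add $s$ to the entries of $c$ in $(\frac12,1)$ and subtract $s$ from those in $(0,\frac12)$. The result is feasible for small $s$ of either sign. By uniqueness, there are no such entries.

**The exponents.** All constants below depend only on $(H,g)$. Let $\xi=\gamma/p$, $u=\log\xi$ and $\ell=\log(1/d)>0$. Equation (2) gives

$$A_{ij}\xi_i\xi_j\le\gamma_i,\qquad \xi_i\le\gamma_i/d.$$

Hence, for some $C_1$, we have $u_i+u_j\le2C_1$ on every edge and $u_i\le\ell+C_1$ for every $i$. It follows that

$$c'=\frac12\Big(1-\frac{u-C_1}{\ell}\Big)$$

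is feasible for (5). Dropping the quadratic term of $\Phi$ gives

$$\Phi(\xi)\ge-C_1\|\gamma\|_1-\ell\langle\gamma,1-2c'\rangle.$$

Now let $\xi_i^\circ=\gamma_id^{\,2c_i-1}$. This vector is feasible for (11), and $\xi_i^\circ\xi_j^\circ\le\gamma_i\gamma_j$ on every edge. Therefore

$$\Phi(\xi^\circ)\le C_2-\ell\langle\gamma,1-2c\rangle.$$

Since $\xi$ minimizes $\Phi$, we obtain $\ell\langle\gamma,c'-c\rangle\le C_3$.

The cone of feasible directions of (5) at $c$ is polyhedral, hence closed. By uniqueness, $\langle\gamma,\cdot\rangle$ is positive on its unit vectors. Compactness gives $\|c'-c\|\le C_4\langle\gamma,c'-c\rangle$.

Thus $\ell\|c'-c\|$ is bounded, so $u=\ell(1-2c)+O(1)$. This is the stated estimate for $p=\gamma e^{-u}$.

**SGD coordinates.** An SGD coordinate has $p_i=d$. For small $d$, the estimate then forces $c_i=0$.

Conversely, suppose that there is no SGD coordinate. Then $\pi_{ij}=A_{ij}\xi_i\xi_j$ has row sums $\gamma_i$, so

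$$\langle\gamma,c\rangle=\tfrac12\sum_{i,j}\pi_{ij}(c_i+c_j)\ge\tfrac12\|\gamma\|_1.$$

The constant vector $\frac12$ is therefore optimal, and uniqueness gives $c\equiv\frac12$. ∎

### F Proofs of Corollaries 2 and 3

Write $G(\tau)=\nabla f(w(\tau))$. Along (6) we have $\dot w=-x$ and $\dot G=-y$.

**Corollary 2.** Since $p\ge d$,

$$\|\dot w\|^2\le-\frac ad\,\frac{\mathrm d}{\mathrm d\tau}f(w).$$

So $\dot w$ is square integrable on $[0,T^*)$, and $w$ converges. By (2), $p$ is bounded. Take a limit point of $p$. It is a scaling of $(H,g)$, and by (E) it is not stable. Theorem 3 shows that Condition A fails.

At this scaling, every $K\in\mathcal K$ has $|K_{ii}|\le|g_i|/d^2$. Under the extra hypothesis, all eigenvalues of $HK$ are therefore less than $\Lambda'$. By Theorem 2, some $HK$ has an eigenvalue at most $-1$. Since $H\succ0$, this requires $K_{ii}<0$ for some $i$.

Thus $x_iy_i<0$ and $|y_i|\ge d$. Along the chosen sequence of times, $\frac{\mathrm d}{\mathrm d\tau}|G_i|$ tends to $|y_i|\ge d$. ∎

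**Corollary 3.** Put $\xi=G/p$ and $Y=H\xi$. Then

$$\dot G=-aY,\qquad p=\max(aY,d).$$

Initially $G,Y>0$. Consider an interval $(0,\tau_1)$ on which this remains true.

Let $\psi=\dot\xi/\xi$ and $P_{ij}=H_{ij}\xi_j/Y_i$. The rows of $P$ sum to $1$, and its off-diagonal entries are nonpositive. Differentiating $\log\xi_i=\log G_i-\log p_i$ gives, almost everywhere,

$$\psi_i+\theta_i(P\psi)_i=-\frac{aY_i}{G_i}-\theta_i\frac{\dot a}a\le0,\qquad\theta_i\in\{0,1\}.$$

At an index maximizing $\psi_i$ we have $(P\psi)_i\ge\psi_i$. Hence $\max_i\psi_i\le0$, that is, $\dot\xi\le0$.

On an SGD coordinate this gives

$$\dot Y_i\ge H_{ii}\dot\xi_i\ge-H_{ii}Y_i/d.$$

On every other coordinate $Y_i\ge d$. For all coordinates,

$$\dot G_i\ge-aH_{ii}\xi_i\ge-H_{ii}G_i/d.$$

So neither $Y_i$ nor $G_i$ can reach zero before $T^*$.

Every $|G_i|$ therefore decreases on $[0,T^*)$. If $T^*$ were finite, the limiting pair would satisfy $\|H\|\|g\|_\infty<\Lambda'd^2$, and Corollary 2 would force some $|G_i|$ to increase. Hence $T^*=\infty$. ∎
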